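# Junction Tree Propagation with Overhead $w^{1/2+\varepsilon}$ in Shafer-Shenoy Space, and an $\Omega(\sqrt w)$ Arithmetic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a junction tree on binary variables whose largest vertex has $w$ elements, and let $N$ be the total number of labellings of its vertices and factors. Pasteris's architecture finds all single-variable marginals in time $O(wN)$, whatever the degrees, using $O(w)$ times the space of Shafer-Shenoy propagation. For every fixed $\varepsilon>0$ and every junction tree, we reduce the time to $O(w^{1/2+\varepsilon}N)$ and the space to that of Shafer-Shenoy propagation, up to a constant. The model is unchanged: exact $+,-,\times,\div$ and comparisons at unit cost. In this model the exponent $1/2$ is optimal, since there are junction trees on which every deterministic algorithm needs $\Omega(\sqrt w\,N)$ arithmetic operations.

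## 1 Introduction

The classical architectures for junction tree propagation are slow at vertices of high degree. Hugin propagation [2] passes over the table of a vertex once per neighbour. Shafer-Shenoy propagation [3] avoids storing that table but makes even more passes. Pasteris [1], using the inclusion-exclusion format of Smith and Gogate [4], replaced the dependence on the degree by a factor equal to the cardinality of the vertex. We show that this factor can be lowered almost to its square root, and in general no further.

The factor comes from the zeta transform, which [1] applies to both sums and products. Related transforms have recently been accelerated. After the first savings by OpenAI [5], work of OpenAI, Alman and Ye determined the linear circuit complexity of the Walsh-Hadamard transform on $n$ bits to be $\Theta(\sqrt n\,2^n)$; we follow the account in [6].

Those results do not settle our question. Their circuits multiply by arbitrary constants at unit cost, and the constants must be large [7]. When the transformed values are being multiplied, a constant becomes an exponent, which calls for repeated squaring or for roots. We therefore construct a zeta transform that uses only the group operation and its inverse. Likewise, a lower bound on linear circuits for a transform does not cover every algorithm for inference, so we prove one that does. For special vertices, such as those with factors and separators of bounded arity, recent hyperclique algorithms [8, 9] can sum over a table in less time than it takes to list it. Our concern is with arbitrary vertices.

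Section 2 fixes notation and section 3 states the results. Section 4 reduces propagation to zeta transforms, and section 5 constructs the transform. Section 6 proves the lower bound. Section 7 treats factors that take the value zero.

## 2 Definitions

### 2.1 Miscellaneous

We write $[n]=\{1,\dots,n\}$ and $\mathcal P(X)$ for the power set of $X$. Logarithms have base 2. For a tuple $s$, its restriction to a set $e$ of coordinates is $s_e$. Permutations are identified with their matrices.

A memory cell holds a real number or a machine word. The four arithmetic operations, comparisons, memory accesses and the usual word operations take constant time. A word can hold an address or a subset of one vertex of the junction tree.

### 2.2 Potentials and Junction Trees

A *potential* on $\Delta$ is a map $\Phi:\mathcal P(\Delta)\to\mathbb R_{\ge0}$, and $|\Phi|:=|\Delta|$. Until section 7 all potentials are positive. In a product, $\Phi$ is extended to larger sets by $Y\mapsto\Phi(Y\cap\Delta)$. The *marginal* of a potential $\Psi$ on a subset $\Delta$ of its variables is $\Psi^{\downarrow\Delta}(T):=\sum_{Y:Y\cap\Delta=T}\Psi(Y)$.

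A *junction tree* on $X$ is a rooted tree of nonempty subsets of $X$ in which the vertices containing any given variable form a nonempty subtree. The parent of $\Gamma$ is ${\uparrow}\Gamma$, and the sets $\Gamma\cap{\uparrow}\Gamma$ are the *separators*. Each vertex $\Gamma$ carries a collection $F(\Gamma)$ of *factors*, which are potentials on nonempty subsets of $\Gamma$. Every variable occurs in some factor.

### 2.3 Formats

The *zeta matrix* $Z_n$ is indexed by $\mathcal P([n])$. Its entry $(Y,T)$ is 1 if $T\subseteq Y$ and 0 otherwise. Let $E_i$ send the basis vector $T$ to $T\cup\{i\}$ if $i\notin T$, and to zero otherwise. The $E_i$ commute. With $D=\operatorname{diag}((-1)^{|T|})$ and $C$ the complementation map,
$$Z_n=\prod_{i=1}^n(I+E_i),\qquad Z_n^{-1}=DZ_nD,\qquad Z_n^{\mathsf T}=CZ_nC.\tag{1}$$

As in [1], up to inverting some entries, the *product format* $\Psi'$ and the *inclusion-exclusion format* $\Psi^*$ are defined by
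$$\Psi(Y)=\prod_{T\subseteq Y}\Psi'(T),\qquad \Psi^*(T)=\sum_{Y\supseteq T}\Psi(Y).$$
By (1), each conversion to or from these formats is one zeta transform, over the group $(\mathbb R_{>0},\times)$ or $(\mathbb R,+)$.

### 2.4 Circuits

An integer matrix is *$t$-sparse* if the absolute values in each row and in each column sum to at most $t$. By König's edge-colouring theorem it is then a sum of $t$ matrices that are 1-sparse, and these are nonnegative if it is.

A *$(d,\omega)$-circuit* for $A$ is a factorisation $I_b\otimes A=L_d\cdots L_1$, for some *batch size* $b\ge1$, into 2-sparse matrices with at most $\omega b$ rows and at most $\omega b$ columns. We may always pass to a common multiple of several batch sizes. This gives the following rules.

- A $(d,\omega)$-circuit for $A$ and a $(d',\omega')$-circuit for $B$ give a $(d+d',\max(\omega,\omega'))$-circuit for $AB$ and a $(\max(d,d'),\omega+\omega')$-circuit for $A\oplus B$.
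- Transposing is free, as is permuting, negating, deleting or zeroing rows and columns.
- $A$ has a $(d,\omega)$-circuit if and only if $I_m\otimes A$ has a $(d,m\omega)$-circuit.
- A sum of $m$ matrices with $(d,\omega)$-circuits has a $(d+2\lceil\log m\rceil,m\omega)$-circuit.
- A diagonal matrix of order $n$ with $j$-bit integer entries has an $(O(j),2n)$-circuit, by doubling and adding.

For $A$ square of order $n$, let $\kappa(A)$ be the least positive integer $c$ for which $A$ has a $(c,cn)$-circuit. A $t$-sparse matrix has $\kappa=O(t)$. A *stack* of $A$ is a matrix that becomes some $I_m\otimes A$ after its rows and its columns are permuted. It has the same $\kappa$ as $A$.

## 3 The Problem and Results

Given a junction tree with its factors, we must compute for each variable $v$ the marginal $\rho(v)$ on $\{v\}$ of the product of all factors. With $\Gamma$ ranging over vertices and $\Theta$ over factors, put
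$$w=\max_\Gamma|\Gamma|,\qquad N=\sum_\Gamma2^{|\Gamma|}+\sum_\Theta2^{|\Theta|},\qquad \Sigma=\sum_{\Gamma\ne\text{root}}2^{|\Gamma\cap{\uparrow}\Gamma|}+\sum_\Theta2^{|\Theta|}.$$
The bounds recorded in [1] are as follows.

- Hugin: time $O(\sum_\Gamma(\deg\Gamma+|F(\Gamma)|)2^{|\Gamma|})$ and space $O(N)$.
- Shafer-Shenoy: a further factor $\deg\Gamma$ in the time at each vertex, and space $O(\Sigma)$.
- ARCH-1, from the revised version of [1]: the time of Hugin and space $O(\Sigma)$.
- ARCH-2, the main architecture of [1]: time $O(\sum_\Gamma|\Gamma|2^{|\Gamma|}+\sum_\Theta|\Theta|2^{|\Theta|})$ and space $O(w\Sigma)$.

**Theorem 1.** *For every fixed $\varepsilon>0$, a deterministic algorithm in the model of section 2.1 solves the problem on every junction tree in space $O(\Sigma)$ and time*
$$O\Big(\sum_\Gamma|\Gamma|^{1/2+\varepsilon}\,2^{|\Gamma|}+\sum_\Theta|\Theta|^{1/2+\varepsilon}\,2^{|\Theta|}\Big)\subseteq O(w^{1/2+\varepsilon}N).$$

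**Theorem 2.** *Let $n$ and $1\le c\le\sqrt n$ be integers. There is a junction tree consisting of a root of cardinality $n$ and $2^c$ leaves of cardinality $n-c+1$, with one factor on the whole of each vertex, that has the following property. Every deterministic algorithm using $+,-,\times,\div$, comparisons and real constants that is correct for all positive factor values performs $\Omega(c\,2^n)$ arithmetic operations in the worst case. This holds even if only the normalised marginal of one root variable is required.*

These trees have $w=n$ and $N=6\cdot2^n$. For $c=\lfloor\sqrt n\rfloor$ the times compare as follows.

- Shafer-Shenoy: $\Theta(2^{2\sqrt n}\,2^n)$
- Hugin: $\Theta(2^{\sqrt n}\,2^n)$
- ARCH-2: $O(n\,2^n)$
- Theorem 1: $O(n^{1/2+\varepsilon}\,2^n)$
- Any algorithm in the model: $\Omega(n^{1/2}\,2^n)$

The constants in Theorem 1 depend on $\varepsilon$ and are far too large for practical use. We make no claim about rounding errors. The theorem rests on the following transform.

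**Theorem 3.** *For every fixed $\varepsilon>0$, the matrix $Z_n$ can be applied to a vector over any abelian group with $O(n^{1/2+\varepsilon}2^n)$ group operations, inversions and word operations, in space $O(2^n)$.*

From now on $\tau:=1/2+\varepsilon$, and we may assume $\tau<1$.

## 4 Overview of the Architecture

In this section we deduce Theorem 1 from Theorem 3. We keep the message schedule of [1].

**Algorithm 4.** Let $U_\Gamma$ be the potential on $\Gamma$ obtained by multiplying the factors in $F(\Gamma)$ and the messages from the children of $\Gamma$. Let $B_\Gamma=U_\Gamma M_{{\uparrow}\Gamma\to\Gamma}$, with $B_\Gamma=U_\Gamma$ at the root. Neither is stored.

1. Visit the non-root vertices, children first. Set $M_{\Gamma\to{\uparrow}\Gamma}\leftarrow U_\Gamma^{\downarrow\Gamma\cap{\uparrow}\Gamma}$.
2. Visit all vertices, parents first. For each $v\in\Gamma$ set $\rho(v)\leftarrow B_\Gamma^{\downarrow\{v\}}$. For each child $\Upsilon$ set $M_{\Gamma\to\Upsilon}\leftarrow B_\Gamma^{\downarrow\Gamma\cap\Upsilon}/M_{\Upsilon\to\Gamma}$.

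These are the Shafer-Shenoy messages, since a message on a separator factors out of the marginal on that separator. So $B_\Gamma$ is the marginal on $\Gamma$ of the product of all factors [1, 3]. After adding an all-ones potential on each set where a marginal is wanted, every visit is one instance of the following.

**Operation 5.** Given potentials $\Phi_1,\dots,\Phi_k$ on subsets $\Delta_1,\dots,\Delta_k$ of $\Gamma$, let $\Psi$ be their product on $\Gamma$. Compute every $\Psi^{\downarrow\Delta_i}$.

Put $n=|\Gamma|$, $L=\sum_i2^{|\Delta_i|}$ and $m=\min(n,\lfloor\log L\rfloor)$. Fix $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|=m$. We process $\Psi$ in slices, as in the linear-space zeta transform of [10].

**Algorithm 6.**

1. Compute each $\Phi_i'$. For each pair $(i,T)$ with $T\subseteq\Delta_i$, store $T$ as a bit mask and set $a_i(T)\leftarrow0$.
2. For each $Y\subseteq\Gamma\setminus\Gamma_0$, call $(i,T)$ *active* if $T\setminus\Gamma_0\subseteq Y$, and do the following.
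   - (a) Fill an array $A$ on $\mathcal P(\Gamma_0)$ with ones. For each active pair, multiply $A(T\cap\Gamma_0)$ by $\Phi_i'(T)$.
   - (b) Apply $Z_m$ to $A$ multiplicatively.
   - (c) Apply $Z_m^{\mathsf T}$ to $A$ additively.
   - (d) For each active pair, add $A(T\cap\Gamma_0)$ to $a_i(T)$.
3. Convert each $a_i$ from inclusion-exclusion format.

After (b), $A(R)=\Psi(Y\cup R)$ for all $R\subseteq\Gamma_0$. Hence stage 2 ends with $a_i(T)=\Psi^*(T)=(\Psi^{\downarrow\Delta_i})^*(T)$, and the output is correct.

The space is $O(L+n)$. Stages 1 and 3 take time $O(\sum_i(1+|\Delta_i|^\tau)2^{|\Delta_i|})$. Either $m=n$ or $L<2^{m+1}$, so stage 2 takes time
$$2^{n-m}\,O(L+m^\tau2^m)=O(L+n^\tau2^n).$$
In Algorithm 4 each factor and separator takes part in a bounded number of operations, and each separator can be charged to the child vertex containing it. Only the factors, messages and outputs are kept between operations, and $L+n=O(\Sigma)$. This proves Theorem 1 for positive factors, given Theorem 3.

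## 5 Details of the Architecture

We now prove Theorem 3. Sections 5.1 and 5.2 show that sparse matrices are cheap on a large enough batch. Sections 5.3 and 5.4 express $Z_k$, apart from some narrow corrections, through about $\sqrt k$ sparse matrices. Sections 5.5 and 5.6 turn this identity, for one fixed $k$, into an algorithm for all $n$. The batch size therefore affects only the constants.

The first step has a precedent in work of Alman, presented in [6, Lemma 15.2]. It gives a better dependence on the sparsity, but allows arbitrary rational coefficients. We take from it the use of isolated moves on a grid, selected by weight.

### 5.1 From Letters to Positions

Let $a\ge1$, $p\ge2$ and $\ell=a(p+2)$. A *choice* $v\in[\ell]^a$ selects the cells $(j,v_j)$ of the grid $[a]\times[\ell]$. For a filling $S$ of the grid with letters from $[p]$, let $S(v)\in[p]^a$ be the selected letters.

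**Lemma 7.** *Let $Q_{v,s}$, for $v\in[\ell]^a$ and $s\in[p]^a$, be square integer matrices of a common order. Suppose that $\sum_sQ_{v,s}$ is a stack of $A$ for every $v$. Then*
$$\kappa(A)\le\ell^{O(1)}\max_{S,V}\ \kappa\Big(\sum_{v\in V}Q_{v,S(v)}\Big),$$
*where $S$ ranges over fillings and $V$ over sets of choices.*

*Proof.* Add letters $\bot$ and $\top$, and put $q=p+2$. A *word* is a filling with these $q$ letters. Give $\bot$ weight 0, the ordinary letters weight 1, and $\top$ weight 2. Given $V$, a *move* takes a word with $\bot$ in all cells of some $v\in V$ and changes those cells to $\top$. A move is *isolated* if no other move shares its source or its target.

Put each choice in $V$ independently with probability $\pi=a^{-a}/12$. The expected number of moves is $\pi\ell^aq^{a\ell-a}=q^{a\ell}/12$. For a given choice and a uniformly random source for it, the expected number of other moves from that source is at most
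$$\pi\Big(1+\frac{\ell-1}q\Big)^a\le\pi(1+a)^a<\frac14 .$$
The same holds at the target. So some $V$ has at least $q^{a\ell}/24$ isolated moves. Fix it, and keep the isolated moves whose sources have the most frequent weight. At least $q^{a\ell}/(24(2a\ell+1))$ remain.

On the space with basis vectors $\mathbf e_s$ indexed by letters, define
$$T\mathbf e_\bot=\mathbf e_\bot+\sum_{s\in[p]}\mathbf e_s,\qquad T\mathbf e_s=\mathbf e_s-\mathbf e_\top\ \ (s\in[p]),\qquad T\mathbf e_\top=\mathbf e_\top .$$
Both $T$ and $T^{-1}$ are $(2p+1)$-sparse, and for $s\in[p]$,
$$T^{-1}\mathbf e_s\mathbf e_s^{\mathsf T}T=(\mathbf e_s+\mathbf e_\top)(\mathbf e_s+\mathbf e_\bot)^{\mathsf T}.\tag{2}$$
Let $\Pi_{v,s}$ project onto the words that show $s$ in the cells of $v$, and set
$$M=\sum_{v\in V}\sum_{s\in[p]^a}\Pi_{v,s}\otimes Q_{v,s}.$$
This is a direct sum over words. Each summand has the form $\sum_{v\in V'}Q_{v,S(v)}$, where $V'$ consists of the choices in $V$ that select only ordinary letters. So $\kappa(M)$ is at most the maximum in the statement.

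Conjugate $M$ by $T$ in every cell, as in (2). This adds $O(a\ell p)$ to $\kappa$. The matrix (2) raises the weight of a cell by at most 2, and by exactly 2 only through its entry 1 from $\bot$ to $\top$. So between two words whose weights increase by $2a$, the block of the conjugated matrix is $\sum_sQ_{v,s}$ if a move with choice $v$ joins them, and is zero otherwise.

Restricting to the sources and targets of the kept moves therefore gives a stack of $A$. It retains at least a fraction $1/(24(2a\ell+1))$ of the rows and columns, which proves the bound. ∎

### 5.2 From Large Scopes to Small Scopes

Fix $a$. Take $V\subseteq[p]^a$ and a list of $m$ subsets of $[a]$, called *scopes*, in which repeats count as distinct. Let $H$ be the elementary abelian 2-group with one basis element $\sigma_{e,u}$ for each scope $e$ and each $u\in[p]^e$. It acts on itself by multiplication. The matrix
$$\sum_{s\in V}\prod_e\sigma_{e,s_e}$$
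is a *local sum*. Let $\Lambda(p,r,m)$ be the largest $\kappa$ of a local sum with $m$ scopes of size at most $r$.

Suppose that $g_{e,u}$ are commuting permutations of a finite set, each with square 1. Then
$$\sum_{s\in V}\prod_e(\sigma_{e,s_e}\otimes g_{e,s_e})\quad\text{is a stack of the local sum.}\tag{3}$$
To see this, extend $\sigma_{e,u}\mapsto g_{e,u}$ to an action $y\mapsto g_y$ of $H$, and conjugate by $(y,z)\mapsto(y,g_yz)$.

We shrink the scopes with a variant of the magic configurations of Mermin and Arkhipov [12]. For a 4-tuple $x$, let $x_{-j}$ omit the $j$th coordinate.

**Lemma 8.** *Let $X_1,\dots,X_4$ be nonempty finite sets. There is a finite group with elements $z_x$ and $h_j(x_{-j})$, for $x\in\prod_jX_j$ and $j\in[4]$, all with square 1, such that:*

1. *the $z_x$ are a basis of an elementary abelian 2-subgroup;*
2. *for fixed $j$, all the elements $h_j(\cdot)$ commute;*
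3. *for fixed $x$, the four elements $h_j(x_{-j})$ commute and have product $z_x$.*

*Proof.* For each two-element set $P\subseteq[4]$ and each $u\in\prod_{j\in P}X_j$, take a symbol $g_P(u)$. Let $U$ and $U'$ be the $\mathbb F_2$-spaces with bases the symbols having $1\in P$ and $1\notin P$ respectively. Let $W$ have basis $(z_x)$. Define a bilinear map $\beta:U\times U'\to W$ by sending $(g_P(u),g_{P'}(u'))$ to $z_{(u,u')}$ if $P$ and $P'$ are complementary, and to zero otherwise. Give $U\times U'\times W$ the group law
$$(\alpha,\gamma,\delta)(\alpha',\gamma',\delta')=(\alpha+\alpha',\ \gamma+\gamma',\ \delta+\delta'+\beta(\alpha,\gamma')).$$
The $z_x$ are central and the symbols have square 1. Two symbols commute unless their sets are complementary, in which case their commutator is $z_{(u,u')}$.

Put $h_j(x_{-j})=\prod_{P\not\ni j}g_P(x_P)$. No two sets avoiding $j$ are complementary. This gives property 2 and shows that each $h_j$ has square 1.

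Now fix $x$. For $j\ne j'$, exactly two complementary pairs occur between $h_j$ and $h_{j'}$, so their commutator is $z_x^2=1$. Grouping the symbols in $h_1h_2h_3h_4$ by complementary pairs gives
$$(g_{34}g_{34}g_{12}g_{12})(g_{24}g_{13}g_{24}g_{13})(g_{23}g_{14}g_{14}g_{23})=z_x.\qquad∎$$

**Lemma 9.** *With $\ell=a(p+2)$, we have $\Lambda(p,r,m)\le\ell^{O(1)}\Lambda(\ell,\lceil3r/4\rceil,4m)$.*

*Proof.* Let $A$ be a local sum over $V_0\subseteq[p]^a$. Partition each scope $e$ as evenly as possible into four parts $e_1,\dots,e_4$, some possibly empty. The new scopes are the sets $e^j=e\setminus e_j$, of size at most $\lceil3r/4\rceil$. Write $\sigma_{e^j,u}$ for the new basis elements, over the alphabet $[\ell]$.

Let $G_e$ be the group of Lemma 8 for the sets $X_j=[p]^{e_j}$. Let $G$ be the direct product of one copy of $G_e$ for each $e$ and each $u\in[\ell]^e$, acting on itself by left multiplication.

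Define $H_{e,j}(v,s)\in G$ as follows. Its component is $h_j(s_{e^j})$ in every copy $(e,u)$ with $u_{e^j}=v_{e^j}$, and is 1 in all other copies. For $s\in V_0$ put
$$Q_{v,s}=\prod_{e,j}\big(\sigma_{e^j,v_{e^j}}\otimes H_{e,j}(v,s)\big),$$
and put $Q_{v,s}=0$ for other $s$.

First fix $v$, and let $g_{e,s_e}=\prod_jH_{e,j}(v,s)$. Its component in the copy $(e,u)$ is

- $z_{s_e}$ if $u=v_e$;
- $h_j(s_{e^j})$ if $u\ne v_e$ and they differ only inside $e_j$;
- 1 otherwise.

By properties 1 and 2, the elements $g_{e,s_e}$ commute, have square 1, and are independent. The subgroup they generate acts freely on $G$. The $\sigma$ part of $Q_{v,s}$ is a permutation that does not depend on $s$. Hence $\sum_sQ_{v,s}$ is a stack of $A$.

Next fix a filling $S$. The element $H_{e,j}(v,S(v))$ depends on $v$ only through $v_{e^j}$. Let $x$ be the tuple of letters that $u$ selects from $S$. In the copy $(e,u)$, the component of $H_{e,j}(v,S(v))$ is either 1 or $h_j(x_{-j})$. By property 3 all these elements commute. By (3), $\sum_{v\in V}Q_{v,S(v)}$ is a stack of the local sum over $\{v\in V:S(v)\in V_0\}$ with the new scopes. Lemma 7 completes the proof. ∎

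Small scopes are handled by the ranked transform of [11].

**Lemma 10.** $\Lambda(p,3,m)\le(amp)^{O(1)}$.

*Proof.* The group $H$ has $j\le mp^3$ basis elements $\sigma_1,\dots,\sigma_j$. A local sum is multiplication by an element $f$ of the group ring $\mathbb Z[H]$. Pass to the basis $y^B=\prod_{i\in B}(\sigma_i-1)$, for $B\subseteq[j]$. The change of coordinates is $Z_j^{\mathsf T}$, and it and its inverse have $\kappa\le j$ by (1). The coefficients $f_B$ lie between $0$ and $p^a$, and
$$y^By^{B'}=(-2)^{|B|+|B'|-|B\cup B'|}\,y^{B\cup B'}.$$
Let $D_i$ be diagonal, with entry $\sum_{B\subseteq Y,\,|B|=i}f_B$ at $Y$. Then $Z_j^{-1}D_iZ_j$ sends $y^{B'}$ to $\sum_{|B|=i}f_B\,y^{B\cup B'}$. Keep its columns of cardinality $i'$ and its rows of cardinality $i''\le i+i'$, and multiply by $(-2)^{i+i'-i''}$. The sum over the at most $(j+1)^3$ triples $(i,i',i'')$ is multiplication by $f$. All diagonal entries have $O(j+a\log p)$ bits, so the rules of section 2.4 give the bound. ∎

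**Lemma 11.** *For $t\ge16$, every square $t$-sparse matrix has $\kappa\le2^{O((\log\log t)^3)}$.*

*Proof.* By separating signs we may assume that the matrix is nonnegative. With $a=\lceil\log t\rceil$, it is a sum of $2^a$ matchings between columns and rows, some possibly empty. Index them by $s\in[2]^a$. On the disjoint union of the rows and columns, let $\pi_s$ swap the pairs matched by $s$ and fix all other points. Our matrix is a submatrix of $A=\sum_s\pi_s$, which has twice its order.

Apply Lemma 7 with $p=2$ and $Q_{v,s}=\sigma_v\otimes\pi_s^{(v)}$. Here the $\sigma_v$ are the basis elements for the single scope $[a]$, and $\pi_s^{(v)}$ acts as $\pi_s$ on a tensor factor reserved for $v$. For fixed $v$ the sum over $s$ is a stack of $A$. For fixed $S$ the permutations $\pi^{(v)}_{S(v)}$ commute. So (3) gives $\kappa(A)\le a^{O(1)}\Lambda(4a,a,1)$.

Since $\lceil3r/4\rceil-3\le\frac34(r-3)$, after $O(\log a)$ uses of Lemma 9 all scopes have size at most 3. Each use multiplies the alphabet size by at most $2a$ and the number of scopes by 4. So each use, and the final use of Lemma 10, loses a factor $2^{O(\log^2a)}$. The total is $2^{O(\log^3a)}$. ∎

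### 5.3 From Truncated Transforms to Sparse Matrices

Let $h$ be a power of two with $2\le h\le k$. For $B\subseteq[k]$ define the truncated transform
$$P_B=\sum_{T\subseteq B,\ |T|<h}\ \prod_{i\in T}E_i.$$
The usual expression of $P_B$ through powers of $\sum_{i\in B}E_i$ divides by factorials, which a general group does not permit. We use instead the linearisation of forms by generalised Clifford matrices [13]. In sections 5.3 to 5.5, $o(1)$ refers to $k\to\infty$.

**Lemma 12.** *A sum of at most $k$ matrices $P_B$ has an $(hk^{o(1)},k^{o(1)}2^k)$-circuit.*

*Proof.* An *$(h,t)$-root* of $f\in\mathbb Z[x_1,\dots,x_k]$ is a square matrix $R$ of affine integer forms with $R^h=fI$, in which the absolute values of the coefficients in each row and each column sum to at most $t$. Let $R$ be an $(h,t)$-root of $f$, and $R'$ an $(h,t')$-root of $g$.

*The product $fg$ has a $(2h,\max(t,t'))$-root.* Take a block cyclic shift with $h$ blocks $R\otimes I$ and $h$ blocks $I\otimes R'$. The blocks commute, so its $2h$-th power is $fgI$.

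*If $h\ge2$ is a power of two, the sum $f+g$ has an $(h,t+t')$-root.* Let $\zeta$ be a primitive $h$-th root of unity. Let $U$ be the cyclic shift of order $h$, and let $U'=\operatorname{diag}(1,\zeta,\dots,\zeta^{h-1})$. The two summands of
$$R\otimes I\otimes U+I\otimes R'\otimes U'$$
commute up to the factor $\zeta$. The intermediate Gaussian binomial coefficients of order $h$ vanish at $\zeta$, so the $h$-th power is $(f+g)I$. Now replace $\zeta$ by its matrix on $\mathbb Z[\zeta]=\mathbb Z[y]/(y^{h/2}+1)$. This turns $U$ and $U'$ into signed permutation matrices and proves the claim.

Let $W$ be indexed by $\{0,1,\dots,k,\infty\}$. Put $W_{ij}=x_j$ if $i<j\in B$, put $W_{i\infty}=1$ for all $i$, and let the other entries be zero. Then
$$(W^h)_{0\infty}=\sum_{T\subseteq B,\ |T|<h}\ \prod_{i\in T}x_i.$$
The entries of $W$ have $(1,1)$-roots. By repeated squaring and the two rules, the entries of $W^h$ have $(h,(k+2)^{\log h})$-roots. A sum $f$ of at most $k$ such polynomials therefore has an $(h,t)$-root $R$ with $\log t=O(\log^2k)$.

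Substitute the commuting 1-sparse matrices $E_i$ for the $x_i$. This gives a $t$-sparse matrix $R(E)$ with $R(E)^h=I\otimes f(E)$. By Lemma 11, $\kappa(R(E))\le2^{O((\log\log k)^3)}=k^{o(1)}$. Compose $h$ copies of its circuit. ∎

### 5.4 From Truncated Transforms to the Full Transform

Let $k$ be a large power of two. Call a matrix indexed by $\mathcal P([k])$ *shallow* if it has a $(k^{1/2+o(1)},k^{o(1)}2^k)$-circuit. Call it *narrow* if, after its zero rows and columns are deleted, it has an $(O(k),k^{-10}2^k)$-circuit.

**Lemma 13.** *$Z_k$ is a sum of $O(\log k)$ terms, each of which is shallow, narrow, or a product of one matrix of each kind.*

*Proof.* Put $\theta=\sqrt k\log k$, and let $h$ be the least power of two exceeding $3\theta$. The *deviation* of $Y\subseteq[k]$ on an interval $B$ is $|Y\cap B|-|B|/2$. Call $Y$ *good* if its deviation on every dyadic interval lies in $[-\theta,\theta]$, and *bad* otherwise.

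Let $\mathcal N$ consist of the sets with deviation at least $\theta/3$ in absolute value on some interval, dyadic or not. Hoeffding's inequality and a union bound give $|\mathcal N|\le k^{-12}2^k$ for large $k$. We split $Z_k$ into four parts.

*Good inputs, good outputs.* The cardinalities of two good sets differ by less than $h$. So this part is $P_{[k]}$ with some rows and columns zeroed, and it is shallow by Lemma 12.

*Bad inputs, good outputs.* An input with deviation above $\theta$ on a dyadic interval has no good superset. Assign to each other bad input a minimal dyadic interval $B$ on which its deviation is below $-\theta$. By minimality, this deviation is at least $-2\theta$. Let $\Pi_B$ project onto the inputs assigned to $B$. For each dyadic length $m$, summing over the dyadic intervals of that length, put
$$R_m=\sum_{|B|=m}\Big(\prod_{i\notin B}(I+E_i)\Big)\Pi_B,\qquad S_m=\sum_{|B|=m}P_B.$$
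The matrix $S_m$ is shallow. The summand of $R_m$ for $B$ never alters a set inside $B$, so its factors can be restricted to $\mathcal N$. Hence $R_m$ is narrow.

Now apply $S_m$ to that summand and keep the good outputs. The terms $P_{B'}$ with $B'\ne B$ leave the deviation on $B$ below $-\theta$, so they contribute nothing. The term $P_B$ agrees there with $\prod_{i\in B}(I+E_i)$, because reaching a good output adds at most $3\theta<h$ elements of $B$. So this part is $\sum_mS_mR_m$ with the bad rows zeroed.

*Good inputs, bad outputs.* Complementation preserves goodness. By (1), this part is the transpose of the previous one, conjugated by $C$.

*Bad inputs, bad outputs.* Extending an interval by one element changes a deviation by $1/2$. So each bad $Y$ has a cut point $s(Y)\in[k]$ with an interval of absolute deviation at least $\theta/3$ on each side of the cut.

Consider the inputs with cut point $s$ and the outputs with cut point $s'$. If $s'\le s$, apply the factors $I+E_i$ in increasing order of $i$. On a path from an input to an output, the set reached after $i$ steps agrees with the output up to $i$ and with the input after $i$. It therefore agrees with the input to the right of $s$, or with the output up to $s'$. In either case it lies in $\mathcal N$. If $s'>s$, decreasing order works in the same way.

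Each of these at most $k^2$ blocks thus has a $(k,|\mathcal N|)$-circuit, and their sum is narrow. ∎

### 5.5 From Circuits to an In-Place Identity

On vectors indexed by $\{0,1\}^\mu$, and for $0\le g<\mu$, let $K_g$ apply $Z_1$ to the last bit wherever the first $g$ bits are zero. Elsewhere it is the identity.

**Lemma 14.** *For each large power of two $k$ there are an integer $\mu\ge k$, signed permutation matrices $\Pi_i$ and integers $g_i$ such that*
$$I_{2^{\mu-k}}\otimes Z_k=\Pi_dK_{g_d}\Pi_{d-1}\cdots K_{g_1}\Pi_0,\qquad\sum_{i=1}^d2^{-g_i/2}\le k^{1/2+o(1)}.\tag{4}$$

*Proof.* We combine reversible pebbling [14] with the register programs of [15]. A *round* is a set of updates $x_i\leftarrow x_i\pm x_j$ on disjoint pairs of cells. A *shear by $A$* is a sequence of rounds with effect $y\leftarrow y+Ax$, for disjoint lists of cells $x$ and $y$. It may borrow other cells, but must restore them whatever they hold. Undoing it subtracts $Ax$. A 2-sparse matrix has a shear of two rounds.

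To shear by $A_j\cdots A_1$, borrow lists $r_1,\dots,r_{j-1}$ and write $r_j=y$. Let $\mathcal Q$ add $A_ir_{i-1}$ to $r_i$ for $i=2,\dots,j$, and then undo all but the last of these steps. Its effect is to add to $y$ the vector $A_j\cdots A_2r_1$ plus a function of $r_2,\dots,r_{j-1}$. Now add $A_1x$ to $r_1$, run $\mathcal Q$, subtract $A_1x$ from $r_1$, and run $\mathcal Q^{-1}$. This is the required shear, and it uses each $A_i$ at most four times.

Given a $(d,\omega)$-circuit with batch size $b$, apply this rule along a tree of height $\lambda=\lceil\sqrt{\log d}\,\rceil$ and arity at most $2^\lambda$. The resulting shear has at most $2d\,4^\lambda$ rounds, each with at most $\omega b$ updates, and borrows at most $\lambda2^\lambda\omega b$ cells.

Sums are handled by concatenation. So Lemma 13 gives, for some $b$, a shear by $I_b\otimes Z_k$ that borrows $k^{o(1)}b2^k$ cells and consists of

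- $k^{1/2+o(1)}$ rounds from shallow matrices, and
- $k^{1+o(1)}$ rounds with at most $k^{-10}b2^k$ updates each.

Deleting rows and columns gives the same bounds for fewer than $b$ copies.

Choose a power of two $b'=k^{o(1)}b$ so large that an array of $2^\mu=2b'2^k$ cells has room for this shear and its borrowed cells. Divide the array into halves $x$ and $y$, and write $Z=I_{b'}\otimes Z_k$. Running $\lceil b'/b\rceil=k^{o(1)}$ batches gives a shear by $Z$ between the halves. By (1), changing signs gives a shear by $Z^{-1}$. Three shears perform
$$(x,y)\mapsto(x,\,y+Zx)\mapsto(-Z^{-1}y,\,y+Zx)\mapsto(-Z^{-1}y,\,Zx).$$
By (1) again, signed permutations before and after turn this map into $Z\oplus Z$.

It remains to express a round with $u\ge1$ updates through some $K_g$. Take $g$ maximal with $u\le2^{\mu-g-1}$, so that $2^{-g}<4u/2^\mu$. Permute the updated pairs into the pairs on which $K_g$ acts, and apply $K_g$ three times with signed permutations in between. On the wanted pairs use $Z_1Z_1(DZ_1D)=Z_1$, conjugated by $D$ for a subtraction. On the surplus pairs use
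$$\left(\begin{pmatrix}0&-1\\1&0\end{pmatrix}Z_1\right)^3=I.$$
A round of the first kind contributes at most 3 to the sum in (4), and a round of the second kind at most $6k^{-5}$. ∎

### 5.6 From One Identity to All Sizes

We amplify (4) by tensor powers, the device used for Fourier circuits in [5]. Fix $k$ so large that
$$\sum_i2^{-\tau g_i}\le\sum_i2^{-g_i/2}\le k^\tau/2.$$
From here on $k$, $\mu$ and the matrices in (4) are constants.

**Algorithm 15.** The input is an array indexed by $n$ bits, of which $m\le n/\mu$ are marked. The algorithm applies $Z_1$ to every marked bit.

1. Let $f=\lfloor m/k\rfloor$. Treat $m-kf$ marked bits directly and unmark them. Stop if $f=0$.
2. Form $f$ disjoint groups of $\mu$ bits, each ending in $k$ of the marked bits.
3. Apply the $f$-th tensor power of (4) to these groups, one factor at a time.
   - (a) Apply each $\Pi_i^{\otimes f}$ as a signed permutation.
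   - (b) To apply $K_g^{\otimes f}$, consider each setting of the $gf$ control bits. In the corresponding subarray, mark only the last bit of each group whose controls are all zero. If any bit is marked, recurse on the subarray.

The recursive calls are valid. They mark at most $f$ bits, and $n\ge\mu kf\ge2\mu f$ gives $n-gf\ge\max(\mu f,n/2)$.

A tensor power of a fixed signed permutation, or a reordering of index bits, takes time $O(2^n)$: enumerate the digits depth first, maintaining the two addresses and the sign. Reordering makes the subarrays contiguous. Preparing a call takes time $O(n)$, which is within a constant of the size of its subarray. One scratch array serves all calls, so the space is $O(2^n)$.

Let $T(m)$ bound the time per array entry, with $T(0)=0$. Over the settings of the controls of $K_g^{\otimes f}$, the number of marked bits is binomial with parameters $f$ and $2^{-g}$. So for a constant $c_0$,
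$$T(m)\le c_0+\sum_{i=1}^d\mathbb E\,T\big(\operatorname{Bin}(f,2^{-g_i})\big).$$
Suppose that $T(j)\le2c_0j^\tau$ for all $j<m$, where $m\ge1$. By concavity,
$$T(m)\le c_0+2c_0f^\tau\sum_i2^{-\tau g_i}\le c_0+c_0m^\tau\le2c_0m^\tau .$$
For $n\ge\mu$, a constant number of runs of Algorithm 15 covers all $n$ bits. Smaller $n$ are treated directly. This proves Theorem 3. ∎

## 6 The Lower Bound

We prove Theorem 2 from two classical results on straight-line programs with $+,-,\times,\div$ and complex constants.

- **Baur and Strassen [17].** If $s$ operations compute a rational function, then $O(s)$ operations compute it together with all its first partial derivatives.
- **Strassen's degree bound [16], with Bézout's inequality.** If an affine subspace meets the complex graph of a polynomial map in exactly $\delta$ points, where $0<\delta<\infty$, then computing the map takes at least $\log\delta$ operations.

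We first choose the separators. Given $c$-element sets $B_1,\dots,B_{2^c}\subseteq[n]$, put $\Delta_i=[n]\setminus B_i$. Let $G$ have rows $Y\subseteq[n]$ and columns $(i,T)$ with $T\subseteq\Delta_i$. Its entry is 1 if $Y\cap\Delta_i=T$ and 0 otherwise. It is square, of order $2^n$.

**Lemma 16.** *If $c^2\le n$, the sets $B_i$ can be chosen so that $G$ has a square submatrix $M$ with $\log|\det M|\ge(c/8-1)2^n$.*

*Proof.* For $\xi\subseteq[n]$, let $\nu(\xi)$ count the indices $i$ with $\xi\cap B_i=\emptyset$. The entry $(Y,Y')$ of $GG^{\mathsf T}$ counts the $i$ for which $Y$ and $Y'$ agree outside $B_i$. So the character $Y\mapsto(-1)^{|Y\cap\xi|}$ is an eigenvector with eigenvalue $2^c\nu(\xi)$. The rank $r$ of $G$ is the number of $\xi$ with $\nu(\xi)>0$.

Arrange $c^2$ variables in a square. Choose the $B_i$ independently, each with one uniformly random variable from each row, and let $\xi$ be uniform. Then $\mathbb E\nu=1$, and
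$$\mathbb E\nu^2=1+\sum_{i\ne j}4^{-c}\,\mathbb E\,2^{|B_i\cap B_j|}\le1+(1+1/c)^c<4.$$
By Cauchy-Schwarz, $\Pr(\nu>0)>1/4$. Fix sets $B_i$ with $r\ge2^n/4$.

By Cauchy-Binet, the squares of the $r\times r$ minors of $G$ sum to the product of the nonzero eigenvalues of $GG^{\mathsf T}$. This product is at least $2^{cr}$. There are at most $4^{2^n}$ minors, so one of them has $\log|\det M|\ge cr/2-2^n$. ∎

*Proof of Theorem 2.* The root is $[n]$, with factor $g$. Its children are the sets $\Delta_i\cup\{v_i\}$, with new variables $v_i$ and factors $\Theta_i$. Put
$$\Psi(Y)=\prod_i\Theta_i^{\downarrow\Delta_i}(Y\cap\Delta_i),\qquad \mathcal Z=\sum_Yg(Y)\Psi(Y),\qquad P=\frac1{\mathcal Z}\sum_{Y\ni1}g(Y)\Psi(Y).$$
The normalised marginal $P$ can be found from $\rho(1)$ with two operations. Suppose that an algorithm computes $P$ with at most $s$ arithmetic operations. Some computation path is followed on a set of inputs of positive measure. That path is a straight-line program for the rational function $P$. Since $P$ depends on every $g(Y)$, we have $s\ge2^n-1$.

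By Baur and Strassen, $O(s)$ operations give $P$ and all the values
$$\frac{\partial P}{\partial g(Y)}=\big(\mathbf 1[1\in Y]-P\big)\frac{\Psi(Y)}{\mathcal Z}.$$
From these we obtain every $\Psi(Y)/\mathcal Z$. Computing $\Psi(\emptyset)$ directly then gives $\mathcal Z$. So $O(s+2^n)=O(s)$ operations compute the entire table $\Psi$, which is a polynomial map of the inputs.

Take $M$ from Lemma 16, and intersect the graph of this map with the following affine subspace.

- The entries of $g$, and the entries of $\Theta_i$ at sets containing $v_i$, equal 0.
- $\Theta_i(T)=1$ for each column $(i,T)$ of $G$ that is not a column of $M$.
- $\Psi(Y)=1$ for each row $Y$ of $M$.

The remaining inputs $u_1,\dots,u_r$ satisfy $\prod_ju_j^{M_{Yj}}=1$ for each row $Y$ of $M$. No column of $M$ is zero, so all $u_j$ are nonzero. The solutions are the characters of the quotient of $\mathbb Z^r$ by the row lattice of $M$, and there are exactly $|\det M|$ of them.

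The degree bound gives $O(s)\ge(c/8-1)2^n$. Together with $s\ge2^n-1$, this yields $s=\Omega(c\,2^n)$. ∎

The determinant plays the same role here as in Morgenstern's bound [7]. Because it occurs in the exponents, no restriction on the constants of the algorithm is needed.

## 7 A Note on Zeros

Two changes extend Theorem 1 to nonnegative factors.

First, like [1], we keep track of orders of vanishing. In Operation 5, encode $y>0$ as $(y,0)$ and encode $0$ as $(1,1)$, in the abelian group $\mathbb R_{>0}\times\mathbb Z/(k+1)\mathbb Z$. Carry out stages 1, 2(a) and 2(b) of Algorithm 6 in this group, as Theorem 3 allows. After 2(b), the second coordinate of an entry counts how many of the $k$ potentials vanish there. Replace the entry by zero if this count is nonzero, and by its first coordinate otherwise. Then continue as before.

Second, use the Hugin convention $0/0=0$ in Algorithm 4. This can alter $M_{\Gamma\to\Upsilon}$ only at a labelling of the separator where $M_{\Upsilon\to\Gamma}$ vanishes. By nonnegativity, $U_\Upsilon$ vanishes on every extension of that labelling, so $B_\Upsilon$ is unaffected. By induction from the root, all marginals are correct. The time and space bounds are unchanged, which completes the proof of Theorem 1.

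## References

1. S. Pasteris: A Time and Space Efficient Junction Tree Architecture. arXiv:1308.0187, version of May 2014 and later revision.
2. F. V. Jensen, S. Lauritzen and K. Olesen: Bayesian Updating in Causal Probabilistic Networks by Local Computations. 1990.
3. G. Shafer and P. Shenoy: Probability Propagation. 1990.
4. D. Smith and V. Gogate: The Inclusion-Exclusion Rule and its Application to the Junction Tree Algorithm. 2013.
5. OpenAI: Finite Tensor Savings and Exact Fourier Circuits; An Explicit Power Saving for the Exact Discrete Fourier Transform. Preprints, 2026.
6. L. Ye: Depth-Size Tradeoffs for the Walsh-Hadamard Transform. arXiv:2612.27217. Sections 14.3 and 15.2 describe the cited work of OpenAI and of J. Alman.
7. J. Morgenstern: Note on a Lower Bound on the Linear Complexity of the Fast Fourier Transform. 1973.
8. N. Fischer: The Hyperclique Hypothesis is False. arXiv:2611.03880.
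9. J. Alman, B. Li, N. Pant, K. Pratt and R. Williams: Finding Hypercliques Faster Than Brute Force. arXiv:2611.05082.
10. A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto: Covering and Packing in Linear Space. 2010.
11. A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto: Fourier Meets Möbius: Fast Subset Convolution. 2007.
12. N. D. Mermin: Simple Unified Form for the Major No-Hidden-Variables Theorems. 1990. A. Arkhipov: Extending and Characterizing Quantum Magic Games. 2012.
13. L. Childs: Linearizing of n-ic Forms and Generalized Clifford Algebras. 1978. J. Herzog, B. Ulrich and J. Backelin: Linear Maximal Cohen-Macaulay Modules over Strict Complete Intersections. 1991.
14. C. Bennett: Time/Space Trade-Offs for Reversible Computation. 1989.
15. M. Ben-Or and R. Cleve: Computing Algebraic Formulas Using a Constant Number of Registers. 1992.
16. V. Strassen: Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. 1973.
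17. W. Baur and V. Strassen: The Complexity of Partial Derivatives. 1983.
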